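\documentclass[10pt,a4paper]{amsart}
\usepackage[left=3.2cm,right=3.2cm]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[colorlinks]{hyperref}

\newtheorem{thm}{Theorem}[section]
\newtheorem{lem}[thm]{Lemma}
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}

\newcommand{\norm}[1]{\lVert#1\rVert}
\newcommand{\R}{\mathbb{R}}
\renewcommand{\d}{\,\mathrm{d}}
\newcommand{\bx}{\mathbf{x}}
\newcommand{\by}{\mathbf{y}}
\DeclareMathOperator{\cof}{cof}
\DeclareMathOperator{\Div}{div}
\numberwithin{equation}{section}
\allowdisplaybreaks

\begin{document}

\title[Wasserstein stability for the Monge-Amp\`ere equation]{Sharp Wasserstein stability of the Dirichlet problem for the Monge-Amp\`ere equation}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
We determine how the solution of the Dirichlet problem for the Monge-Amp\`ere equation depends, in the maximum norm, on the Wasserstein distance $W_p$ between right-hand sides. We treat all dimensions $n\ge2$, all $1\le p\le\infty$, all bounded convex domains and arbitrary measures, assuming only that one of the two solutions is Lipschitz. The modulus of continuity is $W_p^{p/(n+p-1)}$ for finite $p$. For $p=\infty$ it is $W_\infty$ in the plane and $W_\infty\log(1/W_\infty)$ in higher dimensions. Examples show that each modulus is optimal, including the logarithm. The results strengthen the stability estimate of Nystr\"om and Vestberg, and they give an error bound for input convex neural networks in which the discretization term is of first order, up to a logarithm.
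\end{abstract}
\maketitle

\section{Introduction}

The Monge-Amp\`ere equation
$$\det D^2u=\mu$$
prescribes the volume swept out by the slopes of a convex function $u$. It therefore makes sense for any nonnegative measure $\mu$, and it is in this generality that it occurs in convex geometry, in optimal transport and in many numerical schemes.

This paper concerns the stability of the Dirichlet problem. Throughout, $\Omega\subset\R^n$, $n\geq2$, is a bounded open convex set of diameter $d$, and $C_n,c_n$ denote positive constants depending only on $n$. Let $u_1,u_2\in C(\bar\Omega)$ be convex solutions of
\begin{align}\label{prob}
\left\{
\begin{array}{ll}
\det D^2u_j=\mu_j&\quad\text{in }\Omega,\\[3pt]
\phantom{\det D^2}u_j=g_j&\quad\text{on }\partial\Omega.
\end{array}\right.
\end{align}
Nystr\"om and Vestberg \cite{NV} approximate such solutions by input convex neural networks. Their error analysis rests on the estimate \cite[Proposition 6.1]{NV}
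\begin{align}\label{est:NV}
\norm{u_1-u_2}_{L^\infty(\Omega)}\le\sup_{\partial\Omega}|g_1-g_2|+C_nd\,|\Omega|^{\frac1n}\norm{f_1-f_2}_{L^\infty(\Omega)}^{\frac1n},
\end{align}
valid when $\mu_j=f_j\d x$.

The distance between the data in \eqref{est:NV} is much stronger than necessary. Solutions are stable under weak convergence of measures, so moving mass over a short distance should have little effect, however much the density changes. The question is how little. It matters for computations as well: when the equation is checked at spacing $h$, the bound derived from \eqref{est:NV} in \cite{NV} contains a term of order $h^{1/n}$, with a constant that involves third derivatives of the network.

Our main result, Theorem \ref{thm:main}, answers the question for every Wasserstein distance. If $u_1$ is $L$-Lipschitz and $\mu_1,\mu_2$ have the same mass, then
\begin{align}\label{est:intro}
\norm{u_1-u_2}_{L^\infty(\Omega)}\le\sup_{\partial\Omega}|g_1-g_2|+E_p\big(W_p(\mu_1,\mu_2)\big),
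\end{align}
where $E_p(0)=0$ and
\begin{align}\label{def:E}
E_p(h):=\begin{cases}
C_np\,\big(d^{n-1}L^{p-1}h^p\big)^{\frac1{n+p-1}},&1\le p<\infty,\\[2pt]
4Lh,&p=\infty,\ n=2,\\[2pt]
C_nLh\,\big(1+\log(d/h)\big),&p=\infty,\ n\ge3.
\end{cases}
\end{align}
In all three cases the dependence on $h$ is optimal as $h\to0$. The measures may be singular or may vanish on open sets, and no smoothness or strict convexity of $\Omega$ is required. The theorem also allows unequal masses. One step of the proof, Proposition \ref{prop:test}, needs no Lipschitz bound, and it already contains \eqref{est:NV} up to the value of $C_n$.

Section \ref{sec:prelim} fixes notation and reviews earlier work. In Section \ref{sec:test} we show that a gap between two solutions is always detected by a Lipschitz test function. In Section \ref{sec:move} we follow a solution as its measure is moved. The main theorem and an error bound for networks are derived in Section \ref{sec:error}, and Section \ref{sec:ex} contains the examples proving optimality. We close with a short summary.

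\section{Preliminaries: transport distances, stability, polyhedral functions}\label{sec:prelim}

\subsection{The Monge-Amp\`ere measure and transport distances}
For convex $u$ we write $Mu(E)=|\partial u(E)|$, and the equation in \eqref{prob} means $Mu_j=\mu_j$. We use the following standard facts \cite[Chapter 2]{F}. The measure $Mu$ is weakly continuous under locally uniform convergence, and $M(u+v)\ge Mu+Mv$. If $Mu\ge Mv$ in $\Omega$ and $u\le v$ on $\partial\Omega$, then $u\le v$. Moreover, \eqref{prob} is solvable whenever the measure is finite and the boundary datum extends to a convex function in $C(\bar\Omega)$, see \cite{Ha}.

For measures $\mu,\nu$ of equal finite mass we put
$$W_p(\mu,\nu):=\min_\pi\norm{x-y}_{L^p(\pi)},\qquad1\le p\le\infty,$$
where $\pi$ ranges over the nonnegative measures with marginals $\mu$ and $\nu$. The mass is not normalized. For arbitrary locally finite measures on $\Omega$ we put
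$$\norm{\mu-\nu}_*:=\sup\Big\{\int\chi\d(\mu-\nu):\ \chi\text{ is $1$-Lipschitz with compact support in }\Omega\Big\}.$$
This quantity is at most $d\,|\mu-\nu|(\Omega)$, and it is at most $W_1(\mu,\nu)$ when the masses agree.

\subsection{Earlier stability estimates}
It is classical that $|\Omega|\norm{f_1-f_2}_{L^\infty}$ in \eqref{est:NV} can be replaced by the total variation $|\mu_1-\mu_2|(\Omega)$. Jin, Tu and Xiong \cite{JTX} improve the exponent of the total variation to $2/n$, up to logarithms, when one density lies between two positive constants. Gallistl and Tran \cite{GT} use $\norm{f_1^{1/n}-f_2^{1/n}}_{L^n}$ for guaranteed error control. These distances do not detect cancellation in $\mu_1-\mu_2$.

Cancellation is captured by Cui, Gu, Le, Wang and Zhou \cite[Theorem 1.8]{CGLWZ}. They prove Lipschitz stability with respect to $\inf\{\norm{F}_{L^\infty}:\Div F=f_1-f_2\}$ when both densities lie between positive constants, the domain is smooth and uniformly convex, and the boundary datum is $C^3$. Jin, Li, Tran and Tu \cite{JLTT} obtain optimal homogenization rates for periodic measures when the limiting solution is at least $C^{2,\alpha}$. In their nondegenerate settings \cite{CGLWZ,JLTT,JTX} give information which \eqref{est:intro} does not, but they do not apply to general measures. For the Minkowski problem, Abdallah and M\'erigot \cite{AM} and B\"or\"oczky, Machado and Ramos \cite{BMR} bound the Hausdorff distance by a power of a weak distance between surface area measures, the latter with the sharp exponent. This is the closest counterpart of our case $p=1$. When one of the two functions vanishes identically, Proposition \ref{prop:test} reduces to a maximum principle of Alexandrov--Jerison type, for which we refer to Le \cite{Le}.

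In optimal transport, stability for general measures has mostly been studied in integral norms, see \cite{Be,DM}. The preprint \cite{OAI} proves that Brenier potentials with a uniform convex source are Lipschitz from $W_2$ to $L^2$, and log-concave sources are treated in \cite{LM,Ru}. Interpolating that bound with the Lipschitz continuity of the potentials gives the exponent $2/(n+2)$ in the maximum norm, whereas the sharp exponent in \eqref{def:E} is $2/(n+1)$. From \cite{OAI} we take Lemma \ref{lem:L2} and the strategy of moving finitely many sites with fixed masses. The passage from $L^2$ to other exponents through an obstacle problem is modeled on the work of Ouyang, Spector and Stockdale \cite{OSS} on Riesz transforms.

\subsection{Functions with slopes in a cube}\label{subsec:cube}
Let $R>0$ and $Y=[-R,R]^n$, and let $\mathcal C_R$ be the set of convex $u\in C(\bar\Omega)$ with $\partial u(\Omega)\subset Y$. These functions are $\sqrt nR$-Lipschitz, and
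$$u(x)=\max_{\xi\in Y}(\xi\cdot x-u^*(\xi)),\qquad\text{where }u^*(\xi):=\max_{x\in\bar\Omega}(\xi\cdot x-u(x)).$$
We denote by $\bar Mu$ the image of Lebesgue measure on $Y$ under $\nabla u^*$. It is a measure on $\bar\Omega$ of mass $|Y|$ whose restriction to $\Omega$ is $Mu$. It is weakly continuous under uniform convergence. By the uniqueness part of Brenier's theorem \cite{Br}, it determines $u\in\mathcal C_R$ up to a constant.

Given distinct sites $\bx=(x^1,\dots,x^N)$ in $\R^n$ and heights $a\in\R^N$, we define
$$\phi(\xi)=\max_i(\xi\cdot x^i-a_i),\qquad V_i=\{\xi\in Y:\phi(\xi)=\xi\cdot x^i-a_i\},\qquad\beta_i=\int_{V_i}\xi\d\xi.$$
We call $V_i$ the cells, $|V_i|$ their masses and $\beta_i$ their moments. For $m\in\R^N$ the function
\begin{align}\label{def:F}
F_m(a,\bx)=\int_Y\phi\d\xi+\sum_im_ia_i
\end{align}
is jointly convex in $(a,\bx)$. It is $C^1$ in $a$, with $\partial_{a_i}F_m=m_i-|V_i|$. If $m_i>0$ and $\sum m_i=|Y|$, then there are heights with cell masses $m$, namely the minimizers of $F_m(\cdot,\bx)$, see \cite{AHA}. They are unique up to a common constant by \cite{Br}, and $|a_i-a_j|\le\sqrt nR|x^i-x^j|$, so modulo constants they depend continuously on $m$. We write $\beta(m,\bx)$ for the corresponding moments. If the sites lie in $\bar\Omega$, then $u(x)=\max_{\xi\in Y}(\xi\cdot x-\phi(\xi))$ belongs to $\mathcal C_R$, $u(x^i)=a_i$ and $\bar Mu=\sum m_i\delta_{x^i}$.

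We shall twice use the following approximation. Let $u\in\mathcal C_R$, and let $\pi$ be a measure on $\bar\Omega\times\bar\Omega$ with marginals $\bar Mu$ and $\nu$. Choose measures $\pi_N=\sum m_i\delta_{(x^i,y^i)}$ on $\bar\Omega\times\bar\Omega$, of mass $|Y|$ and supported within distance $o(1)$ of the support of $\pi$, which converge weakly to $\pi$. We may take the $m_i$ positive, the $x^i$ distinct and the $y^i$ distinct. Let $u_N,v_N\in\mathcal C_R$ correspond to the marginals of $\pi_N$, with $u_N=u$ at a fixed point, and with constants chosen so that $v_N$ stays bounded. By compactness and uniqueness, along a subsequence,
\begin{align}\label{approx}
u_N\to u,\quad v_N\to v\quad\text{uniformly on }\bar\Omega,\qquad v\in\mathcal C_R,\quad\bar Mv=\nu.
\end{align}

\section{Testing the equation with Lipschitz functions}\label{sec:test}

We write $x=(x_1,x')$, and $M'$ denotes the Monge-Amp\`ere measure in the variable $x'\in\R^{n-1}$.

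\begin{lem}\label{lem:slice}
Let $u,v$ be smooth and convex near $\bar\Omega$, and let $\gamma$ be convex on $\R^{n-1}$. Suppose that $\chi(x)=(v(x)-u(x)+\gamma(x'))_+$ has compact support in $\Omega$, and extend it by zero. Then
$$\int\chi\d(Mu-Mv)\ge\frac1n\int\max_{x_1}\big(\chi\,|\partial_1(v-u)|\big)\d M'\gamma(x').$$
\end{lem}

\begin{proof}
Both sides pass to the limit when $\gamma$ is approximated from below, uniformly on the projection of $\bar\Omega$, by mollifications minus small constants. We may therefore assume that $\gamma$ is smooth. Put $b=v+\gamma$ and $J(x')=\det D^2_{x'}\gamma$. The matrix
$$A=\int_0^1\cof\big((1-\theta)D^2u+\theta D^2b\big)\d\theta$$
is divergence free, and $\det D^2u-\det D^2b=-\Div(A\nabla(b-u))$. The cofactor map is monotone on positive semidefinite matrices, because $(\cof B)e\cdot e$ is the determinant of the quadratic form $B$ on $e^\perp$ when $|e|=1$. Hence $A\ge\frac1nJ\,e_1\otimes e_1$ and
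$$\int\chi\d(Mu-Mb)=\int A\nabla\chi\cdot\nabla\chi\d x\ge\frac1n\int J(\partial_1\chi)^2\d x=\frac1n\int J\chi\,\partial_1^2(u-v)\d x.$$
The polynomial $s\mapsto\det D^2(v+s\gamma)$ has nonnegative coefficients, and that of $s^{n-1}$ is $J\partial_1^2v$. Thus $\det D^2b-\det D^2v\ge J\partial_1^2v$, and we arrive at
$$\int\chi\d(Mu-Mv)\ge\frac1n\int J(x')\Big(\int\chi\,\partial_1^2u\d x_1\Big)\d x'.$$
Take a point $x$ with $\chi(x)>0$ and $\partial_1\chi(x)\ne0$. Move parallel to $e_1$, in the direction in which $\chi$ increases, up to the first zero of $\partial_1\chi$. On this segment $\chi\ge\chi(x)$ and $\partial_1^2u\ge-\partial_1^2\chi$. Since $\partial_1^2u\ge0$, the inner integral is at least $\chi(x)|\partial_1\chi(x)|$.
\end{proof}

The gradient of $v-u$ may be arbitrarily large, so $(v-u)_+$ itself is a poor test function. We use instead one function as in Lemma \ref{lem:slice} for each dyadic size of the gradient. The argument is guided by Krylov's parabolic maximum principle \cite{Kry}, with the size of the gradient in the role of time.

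\begin{prop}\label{prop:test}
Let $u,v\in C(\bar\Omega)$ be convex, let $w=v-u$, and suppose that
$$\max_{\partial\Omega}w\le t<t+H<\max_{\bar\Omega}w.$$
Then there is a $1$-Lipschitz function $\chi\ge0$, with compact support in $\{w>t\}$, such that
\begin{align}\label{est:local}
H^n\le(36\sqrt n)^nd^{n-1}\int\chi\d(Mu-Mv).
\end{align}
In particular,
\begin{align}\label{est:star}
\norm{u-v}_{L^\infty(\Omega)}\le\sup_{\partial\Omega}|u-v|+36\sqrt n\,\big(d^{n-1}\norm{Mu-Mv}_*\big)^{\frac1n}.
\end{align}
\end{prop}

\begin{proof}
We first assume that $u,v$ are smooth near $\bar\Omega$, that $w<0$ on $\partial\Omega$ and that $H=\max w=w(0)>0$, and we construct $\chi$ vanishing on $\{w\le0\}$. Put
$$\delta=\frac H{8\sqrt n\,d},\qquad Q=[-\delta,\delta]^n,\qquad Q'=[-\delta,\delta]^{n-1},\qquad\lambda_k=2^{k+1}\delta.$$
Then $|q\cdot x|\le H/8$ for $q\in Q$ and $x\in\bar\Omega$. For $k\ge0$ and $1\le i\le n$ consider the compact subsets of $\bar\Omega$
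$$Z_k=\{w\le0\}\cup\{|\nabla w|_\infty\ge\lambda_k\},\qquad Z_k^i=Z_{k+1}\cup\{|\partial_iw|\ge\lambda_k\}.$$
Let $\Gamma_k(q)$ and $\Gamma_k^i(q)$ be the maxima of $w_+(x)+q\cdot x$ over $Z_k$ and $Z_k^i$. These functions are convex in $q$, $\Gamma_k^i\ge\Gamma_{k+1}$ and $\Gamma_k=\max_i\Gamma_k^i$.

Outside $Z_0$ we have $|\nabla w|\le H/(4d)$. Hence $w\ge3H/4$ at the first point of $Z_0$ on a ray from the origin, and $\Gamma_0\ge5H/8$ on $Q$. For some $K$ we have $Z_K=\{w\le0\}$, so $\Gamma_K\le H/8$ on $Q$. It follows that $\sum_i\sum_{k<K}(\Gamma_k^i-\Gamma_{k+1})\ge H/2$ on $Q$. After relabeling the coordinates, Fubini's theorem gives $q_1\in[-\delta,\delta]$ such that
\begin{align}\label{est:tele}
\sum_{k<K}\int_{Q'}s_k\d q'\ge\frac H{2n}(2\delta)^{n-1},\qquad s_k(q'):=(\Gamma_k^1-\Gamma_{k+1})(q_1,q').
\end{align}
Keeping $q_1$ fixed, we define
\begin{gather*}
\gamma_k(x')=\max_{q'\in Q'}\big(q'\cdot x'-\Gamma_{k+1}(q_1,q')\big),\qquad
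\tilde\gamma_k(x')=\max_{q'\in Q'}\big(q'\cdot x'-\Gamma_k^1(q_1,q')\big),\\
\chi_k(x)=\big(w(x)+q_1x_1+\tfrac12\gamma_k(x')+\tfrac12\tilde\gamma_k(x')\big)_+,\qquad
\chi=\frac1{5\sqrt n}\sum_{k<K}\frac{\chi_k}{\lambda_k}.
\end{gather*}
On $Z_{k+1}$ we have $\tilde\gamma_k\le\gamma_k\le-w-q_1x_1$, so $\chi_k$ vanishes there. Consequently, almost everywhere,
$$\sum_k\frac{|\nabla\chi_k|_\infty}{\lambda_k}\le\sum_{k:\ 2\lambda_k>|\nabla w|_\infty}\frac{|\nabla w|_\infty+\delta}{\lambda_k}\le5,$$
and $\chi$ is $1$-Lipschitz.

Next let $q'$ be an interior point of $Q'$ at which $s_k(q')>0$ and $\Gamma_k^1(q_1,\cdot)$ is differentiable. Let $x$ attain the maximum defining $\Gamma_k^1(q_1,q')$, so that $x'=\nabla_{q'}\Gamma_k^1(q_1,q')$. Since $s_k(q')>0$ we have $x\notin Z_{k+1}$, and hence $w(x)>0$ and $|\partial_1w(x)|\ge\lambda_k$. Moreover,
$$\tilde\gamma_k(x')=q'\cdot x'-\Gamma_k^1(q_1,q')=-w(x)-q_1x_1,\qquad\gamma_k(x')\ge\tilde\gamma_k(x')+s_k(q').$$
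Therefore $\chi_k(x)\ge s_k(q')/2$ and $|\partial_1w(x)+q_1|\ge\lambda_k/2$. The measure $M'\tilde\gamma_k$ is the image of Lebesgue measure on $Q'$ under the map $q'\mapsto\nabla_{q'}\Gamma_k^1(q_1,q')$, and $M'(\frac12\gamma_k+\frac12\tilde\gamma_k)\ge2^{1-n}M'\tilde\gamma_k$. Lemma \ref{lem:slice}, with $v+q_1x_1$ in place of $v$, now gives
$$\int\chi_k\d(Mu-Mv)\ge\frac{2^{1-n}}n\,\frac{\lambda_k}4\int_{Q'}s_k\d q'.$$
Summing and using \eqref{est:tele}, we obtain
$$\int\chi\d(Mu-Mv)\ge\frac{H\delta^{n-1}}{40n^{5/2}}=\frac{H^n}{5n^2(8\sqrt n)^nd^{n-1}}.$$
This implies \eqref{est:local}, since $5n^2\le(9/2)^n$.

In the general case, choose $\eta>0$ with $t+H+3\eta\le\max w$, and a convex domain $\Omega'\Subset\Omega$ containing $\{w\ge t+\eta\}$. Apply the smooth case on $\Omega'$ to mollifications of $u$ and $v-t-2\eta$. The resulting test functions are supported in $\{w\ge t+\eta\}$, and a subsequence converges uniformly. Weak continuity of the Monge-Amp\`ere measure gives \eqref{est:local}. Exchanging $u$ and $v$ yields \eqref{est:star}.
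\end{proof}

\section{Two ways of moving the Monge-Amp\`ere measure}\label{sec:move}

In this section we move $\bar Mu$ while keeping the cube of slopes fixed. The boundary values are allowed to change, and they are restored in Section \ref{sec:error}. The notation is that of Subsection \ref{subsec:cube}.

\subsection{Displacements in $L^p$}
Here $2\le p<\infty$ and $p'=p/(p-1)$. The first lemma is the finite difference form of the moment estimate of \cite{OAI}. We include its proof for completeness.

\begin{lem}\label{lem:L2}
For fixed sites, let the heights $a,\tilde a$ have positive cell masses $m,\tilde m$ with $\frac12\le\tilde m_i/m_i\le2$, and moments $\beta,\tilde\beta$. Then
$$\sum_i\frac{|\tilde\beta_i-\beta_i|^2}{m_i}\le C_nR^2\sum_i\frac{(\tilde m_i-m_i)^2}{m_i}.$$
\end{lem}

\begin{proof}
Let $(\xi,\tilde\xi)$ be the quadratic optimal coupling of the uniform probability measures on the cells $V_i$ and $\tilde V_i$. By McCann's concavity inequality \cite[Theorem 2.3]{Mc}, the law of $(\xi+\tilde\xi)/2$ has density at most $(m_i\tilde m_i)^{-1/2}$. It is supported in the $i$th cell of the heights $(a+\tilde a)/2$.

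Let $\omega_i,\tilde\omega_i$ be the averages of $\omega(\xi)=nR^2-|\xi|^2\ge0$ over $V_i,\tilde V_i$, and let $\rho_i^2$ be the mean of $|\xi-\tilde\xi|^2$. Put $r_i=\sqrt{m_i}$ and $\tilde r_i=\sqrt{\tilde m_i}$. Each of the three families of cells partitions $Y$, so
$$\sum_ir_i\tilde r_i\Big(\frac{\omega_i+\tilde\omega_i}2+\frac{\rho_i^2}4\Big)\le\int_Y\omega\d\xi=\frac12\sum_i(r_i^2\omega_i+\tilde r_i^2\tilde\omega_i).$$
Since $|\omega_i-\tilde\omega_i|\le2\sqrt nR\rho_i$, it follows that
$$\frac12\sum_ir_i\tilde r_i\rho_i^2\le\sum_i(r_i-\tilde r_i)(r_i\omega_i-\tilde r_i\tilde\omega_i)\le\sum_i\big(nR^2(r_i-\tilde r_i)^2+2\sqrt nR|r_i-\tilde r_i|r_i\rho_i\big).$$
Young's inequality gives $\sum m_i\rho_i^2\le C_nR^2\sum(\tilde m_i-m_i)^2/m_i$. It remains to note that $|\tilde\beta_i-\beta_i|\le\sqrt nR|\tilde m_i-m_i|+m_i\rho_i$.
\end{proof}

Fix positive masses $m$ with sum $|Y|$. We write $m(I)=\sum_{i\in I}m_i$ and $\norm z_{p'}=(\sum m_i|z_i/m_i|^{p'})^{1/p'}$.

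\begin{lem}\label{lem:Lq}
Let $I$ be a nonempty proper set of indices, $A=m(I)$, $\theta=A/|Y|$ and $0<\varepsilon\le\frac14$. Put $m^\varepsilon_i=(1+\varepsilon(1_I(i)-\theta))m_i$. Then, for any distinct sites $\bx$,
$$\norm{\beta(m^\varepsilon,\bx)-\beta(m,\bx)}_{p'}\le C_npR\,\varepsilon A^{1/p'}.$$
\end{lem}

\begin{proof}
Let $K\ge0$ be the largest integer with $2^{-K}>\theta$. For $0\le k\le K$ we construct heights $a^k$, with moments $\beta^k$, whose cell masses are
$$(1+\varepsilon(f_i^k-\theta))m_i,\qquad0\le f_i^k\le2^{-k}.$$
Since the total mass is $|Y|$, necessarily $\sum f_i^km_i=A$. We start with $f^0=1_I$.

Given $a^k$ with $k<K$, put $\bar m=(1+\varepsilon(2^{-k-1}-\theta))m$, and let $a^{k+1}$ minimize $F_{\bar m}(\cdot,\bx)$ subject to $a_i\ge a^k_i$ for all $i$. A minimizer exists because $\sum\bar m_i>|Y|$ and
$$F_{\bar m}(a,\bx)\ge\sum_i\bar m_i(a_i-\min a)+\Big(\sum_i\bar m_i-|Y|\Big)\min a-\text{const}.$$
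At the minimizer the cell masses are at most $\bar m_i$, with equality on $S=\{i:a_i^{k+1}>a_i^k\}$. For $i\notin S$ the new cell contains the old one, so $f_i^{k+1}\ge f_i^k\ge0$. This completes the construction and shows that $m(S)\le2^{k+1}A$.

For $i\notin S$ the inclusion of the cells gives $|\beta_i^{k+1}-\beta_i^k|\le\sqrt nR\varepsilon f_i^{k+1}m_i$. These indices therefore contribute at most $\sqrt nR\varepsilon2^{-k/p}A^{1/p'}$ to $\norm{\beta^{k+1}-\beta^k}_{p'}$. By H\"older's inequality and Lemma \ref{lem:L2}, the indices in $S$ contribute at most
$$(2^{k+1}A)^{\frac1{p'}-\frac12}\,C_nR\varepsilon(2^{-k}A)^{\frac12}\le C_nR\varepsilon2^{-k/p}A^{1/p'}.$$
The last computation, with $k=K$ and with all indices in place of $S$, also bounds $\norm{\beta^K-\beta(m,\bx)}_{p'}$. Indeed, $|Y|\le2^{K+1}A$ and $\sum(f_i^K-\theta)^2m_i\le2^{-K}A$. The lemma follows since $\sum_k2^{-k/p}\le Cp$.
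\end{proof}

\begin{lem}\label{lem:weak}
Let $u\in\mathcal C_R$, let $\pi$ be a measure on $\bar\Omega\times\bar\Omega$ with marginals $\bar Mu$ and $\nu$, and put $W=\norm{x-y}_{L^p(\pi)}$. Then there is $v\in\mathcal C_R$ with $\bar Mv=\nu$ and $|v-u|\le2\sqrt nRd$ such that
\begin{align}\label{est:weak}
(\bar Mu+\bar Mv)(\{|v-u|>t\})\le(C_npRW/t)^p\qquad\text{for all }t>0.
\end{align}
\end{lem}

\begin{proof}
Consider first $\pi=\sum m_i\delta_{(x^i,y^i)}$ as in Subsection \ref{subsec:cube}. Let $a$ and $b$ be heights with masses $m$ for the sites $\bx$ and $\by$, normalized by $\sum m_i(b_i-a_i)=0$. The set $I=\{i:b_i-a_i>t\}$ is proper. Suppose that it is nonempty, and let $A,m^\varepsilon$ be as in Lemma \ref{lem:Lq}. Choose heights $b^\varepsilon$ with masses $m^\varepsilon$ for $\by$, such that $b^\varepsilon\to b$ as $\varepsilon\to0$.

Put $\mathcal K(m,\bx)=\min_aF_m(a,\bx)$. Using $a$ and $b^\varepsilon$ as competitors, we find
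$$\mathcal K(m^\varepsilon,\bx)-\mathcal K(m,\bx)\le(m^\varepsilon-m)\cdot a,\qquad\mathcal K(m^\varepsilon,\by)-\mathcal K(m,\by)\ge(m^\varepsilon-m)\cdot b^\varepsilon.$$
The function $\mathcal K(m,\cdot)$ is convex, and $\beta(m,\bx)$ is a subgradient at $\bx$. To see this, integrate the $i$th affine function over the cell $V_i$ of $(m,\bx)$ in \eqref{def:F}. This gives $\mathcal K(m,\mathbf z)\ge\sum z^i\cdot\beta_i(m,\bx)$ for all $\mathbf z$, with equality at $\mathbf z=\bx$. The sites $\bx_s=(1-s)\bx+s\by$ are distinct for all but finitely many $s$. Hence, by H\"older's inequality and Lemma \ref{lem:Lq},
\begin{align*}
(m^\varepsilon-m)\cdot(b^\varepsilon-a)&\le\int_0^1\sum_i\big(\beta_i(m^\varepsilon,\bx_s)-\beta_i(m,\bx_s)\big)\cdot(y^i-x^i)\d s\\
&\le C_npR\,\varepsilon A^{1/p'}W.
\end{align*}
After division by $\varepsilon$, the left-hand side tends to $\sum_Im_i(b_i-a_i)\ge tA$. Thus $A\le(C_npRW/t)^p$. Exchanging $\bx$ and $\by$ gives the bound for the opposite sign. In terms of the functions $u,v\in\mathcal C_R$ with heights $a,b$, we have shown that
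$$\int(v(y)-u(x))\d\pi=0,\qquad\pi(\{|v(y)-u(x)|>t\})\le2(C_npRW/t)^p.$$
The first relation implies $|v-u|\le2\sqrt nRd$. Both relations therefore pass to a general $\pi$ by \eqref{approx}, the second by lower semicontinuity on open sets. Finally, $|v-u|$ is at most $|v(y)-u(x)|+\sqrt nR|x-y|$ at both $x$ and $y$, and \eqref{est:weak} follows from Chebyshev's inequality.
\end{proof}

We now turn \eqref{est:weak} into a uniform bound.

\begin{prop}\label{prop:movep}
Let $u$ be convex and $L$-Lipschitz, and let $R=2L$. Then the function $v$ of Lemma \ref{lem:weak} satisfies
$$\norm{u-v}_{L^\infty(\Omega)}\le C_np\,\big(d^{n-1}L^{p-1}W^p\big)^{\frac1{n+p-1}}.$$
\end{prop}

\begin{proof}
Put $w=v-u$ and $\psi=u^*-v^*$. Take $\tau>C_npRW$, where $C_n\geq1$ is the constant in \eqref{est:weak}, and let
$$T=(d^{n-1}\tau^p/L)^{\frac1{n+p-1}}.$$
It suffices to show that $|w|\le C_nT$. If $\xi$ is a subgradient of $u$ at $x\in\bar\Omega$ and of $v$ at $y\in\bar\Omega$, then
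\begin{align}\label{est:psi}
w(y)\le\psi(\xi)\le w(x).
\end{align}
Hence $|\psi|\le C_nLd$, and $|\{\xi\in Y:|\psi|>t\}|\le(\tau/t)^p$ by \eqref{est:weak}.

Suppose that $|\psi|\ge t>0$ on a segment in $Y$ of length $L/6$. Since $\psi$ is $d$-Lipschitz, $|\psi|>t/2$ in the open $t/(2d)$-neighborhood of the segment. As $t/d\le C_nL$, the part of this neighborhood in $Y$ has volume at least $c_nL(t/d)^{n-1}$. Therefore
\begin{align}\label{est:needle}
c_nL(t/d)^{n-1}\le(2\tau/t)^p,\qquad\text{and so}\quad t\le C_nT.
\end{align}

We use this to bound $w$ at a point $z\in\partial\Omega$. Let $e$ be an outer unit normal at $z$. The function $u$ has a subgradient $\xi_0$ at $z$ with $|\xi_0|\le L$. The points $\xi_0+se$, $0\le s\le L$, lie in $Y$ and are also subgradients at $z$. By \eqref{est:psi} and \eqref{est:needle}, $w(z)\ge-C_nT$.

Suppose next that $t=w(z)>0$. Adding a multiple of $e$ to a subgradient in $Y$, we find a subgradient $\xi_1\in\partial Y$ of $v$ at $z$, and then $\psi(\xi_1)\ge t$. The vector $\xi_1$ is a subgradient of $u$ at some $x\in\bar\Omega$, and at that point $u$ also has a subgradient $\xi_2$ with $|\xi_2|\le L$. The segment $[\xi_1,\xi_2]\subset Y$ has length at least $L$, and $u^*$ is affine on it. Thus $s\mapsto\psi((1-s)\xi_1+s\xi_2)$ is concave on $[0,1]$. If its value at $\frac13$ is at least $t/2$, then it is at least $t/2$ on $[0,\frac13]$. Otherwise it is at most $-t/4$ on $[\frac56,1]$. In both cases \eqref{est:needle} gives $t\le C_nT$.

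We have found $t_0=C_nT\ge T$ with $|w|\le t_0$ on $\partial\Omega$. If $\chi\ge0$ is $1$-Lipschitz with compact support in $\{w>t_0\}$, then H\"older's inequality and \eqref{est:weak} give
$$\int\chi\d(Mu-Mv)\le\int_{\{w(x)>t_0\}}|x-y|\d\pi\le W\Big(\frac\tau T\Big)^{p-1}\le\frac{\tau^p}{LT^{p-1}}=\frac{T^n}{d^{n-1}}.$$
Proposition \ref{prop:test} yields $w\le t_0+36\sqrt n\,T$. The same argument applies to $-w$.
\end{proof}

\subsection{Bounded displacements in the plane}
For $n=2$ we move the mass in one coordinate direction at a time. A maximum principle is then available after a partial Legendre transform. We double one variable, as in Kruzhkov's gradient estimate for parabolic equations \cite{Kr}.

\begin{lem}\label{lem:plane}
Let $n=2$, and let $\mu,\nu$ be finitely supported measures of mass $|Y|$. Suppose that they have a coupling which moves points parallel to $e_1$ by at most $h$. Let $\phi,\tilde\phi$ be polyhedral functions on $Y$ whose sites and cell masses are given by $\mu$ and $\nu$. Then $|\phi-\tilde\phi-c|\le Rh$ on $Y$ for some constant $c$.
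\end{lem}

\begin{proof}
Let $z_1<\dots<z_J$ be the second coordinates of the atoms, and let $\mu^j,\nu^j$ be the restrictions of the measures to the line $x_2=z_j$. For $|s|\le R$ and $z\in\R$ put
$$U(s,z)=\max_{|t|\le R}(tz-\phi(s,t)).$$
In the variable $z$ this function is piecewise affine, with slope $-R$ for $z<z_1$ and slope $R$ for $z>z_J$. Its slope jumps only at the points $z_j$, by
$$\ell_j(s)=|\{t\in[-R,R]:\partial_t\phi(s,t)=z_j\}|,\qquad\sum_j\ell_j=2R.$$
In the variable $s$ it is concave and piecewise affine. The nondecreasing step function $X_j=-\partial_sU(\cdot,z_j)$ agrees with $\partial_s\phi$ in the interior of every cell whose site lies on $x_2=z_j$. Hence $X_j$ maps $\ell_j\d s$ to $\mu^j$. Define $\tilde U,\tilde\ell_j,\tilde X_j$ from $\tilde\phi$ in the same way.

Fix $h'>h$, and for $-R\le a\le b\le R$ let
$$\Psi(a,b,z)=\int_a^b(\tilde U-U)(s,z)\d s-\frac{h'}2(b-a)(2R-b+a).$$
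As a function of $z$, this is piecewise affine and constant on each side of $[z_1,z_J]$. Its slope jumps by $\int_a^b(\tilde\ell_j-\ell_j)\d s$ at $z_j$. Since $\mu^j$ and $\nu^j$ have equal mass, $\Psi(-R,R,\cdot)$ is constant. We add a constant to $\tilde\phi$ so that it vanishes.

Suppose that $\Psi$ has a positive maximum. It is attained at some $(a,b,z_j)$ with $0<b-a<2R$. If $b<R$, then $\partial_b\Psi=0$ there and the right derivative of $\partial_b\Psi$ is nonpositive. This says that $\tilde X_j(b+)\ge X_j(b+)+h'$. Using the coupling, we get for small $\eta>0$
$$\int_{-R}^b\tilde\ell_j\d s\ge\nu^j(\{x_1<\tilde X_j(b+)\})\ge\mu^j(\{x_1\le X_j(b+)\})\ge\int_{-R}^{b+\eta}\ell_j\d s.$$
Likewise, if $a>-R$, then $\tilde X_j(a-)\le X_j(a-)-h'$ and $\int_{-R}^a\tilde\ell_j\d s\le\int_{-R}^{a-\eta}\ell_j\d s$. In all cases,
\begin{align}\label{est:rows}
\int_a^b\tilde\ell_j\d s\ge\int_{[a-\eta,b+\eta]\cap[-R,R]}\ell_j\d s.
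\end{align}
The jump in the slope of $\Psi(a,b,\cdot)$ at the maximum point $z_j$ is thus nonnegative. Both one-sided slopes must then vanish, so the neighbors of $z_j$ are maximum points too. By induction \eqref{est:rows} holds for every $j$, with a common $\eta$. Summing over $j$ gives a contradiction, because $\sum\ell_j=\sum\tilde\ell_j=2R$ and the interval on the right is longer than $[a,b]$.

Hence $\Psi\le0$. Dividing by $b-a$ and letting $b-a\to0$ and $h'\to h$, we obtain $\tilde U-U\le Rh$. By symmetry $|\tilde U-U|\le Rh$. The lemma follows since $\phi(s,t)=\sup_z(tz-U(s,z))$.
\end{proof}

\begin{prop}\label{prop:move2}
Let $n=2$ and $u\in\mathcal C_R$. Let $\pi$ be a measure on $\bar\Omega\times\bar\Omega$ with marginals $\bar Mu$ and $\nu$, supported in $\{|x-y|\le h\}$. Then there is $v\in\mathcal C_R$ with $\bar Mv=\nu$ and $\norm{u-v}_{L^\infty(\Omega)}\le2Rh$.
\end{prop}

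\begin{proof}
For the measures $\pi_N$ of Subsection \ref{subsec:cube}, move the mass $m_i$ from $x^i$ to $(y^i_1,x^i_2)$ and then to $y^i$. Applying Lemma \ref{lem:plane} once in each coordinate direction, we can normalize $v_N$ so that $|u_N-v_N|\le2R(h+o(1))$. We conclude by \eqref{approx}.
\end{proof}

\section{Stability and error estimates}\label{sec:error}

We can now prove the main result. The choice $\sigma=\mu_2$ gives \eqref{est:intro}.

\begin{thm}\label{thm:main}
Let $u_1,u_2\in C(\bar\Omega)$ be convex solutions of \eqref{prob}, and suppose that $u_1$ is $L$-Lipschitz, $L>0$. Let $\sigma$ be any nonnegative Borel measure on $\Omega$ with $\sigma(\Omega)=\mu_1(\Omega)$. Then, for $1\le p\le\infty$ and with $E_p$ as in \eqref{def:E},
\begin{align}\label{est:main}
\norm{u_1-u_2}_{L^\infty(\Omega)}\le\sup_{\partial\Omega}|g_1-g_2|+E_p\big(W_p(\mu_1,\sigma)\big)+36\sqrt n\,\big(d^{n-1}\norm{\sigma-\mu_2}_*\big)^{\frac1n}.
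\end{align}
\end{thm}

\begin{proof}
Let $W=W_p(\mu_1,\sigma)$, and let $\pi_0$ be an optimal coupling. By \eqref{est:star} we may assume that $W>0$.

Suppose first that $2\le p<\infty$, in which case we take $R=2L$, or that $p=\infty$ and $n=2$, in which case we take $R=L$. Extend $\pi_0$ to a measure $\pi$ with first marginal $\bar Mu_1$ by leaving the mass on $\partial\Omega$ in place. Proposition \ref{prop:movep} or Proposition \ref{prop:move2} provides a convex $v$ with
$$Mv=\sigma,\qquad\norm{u_1-v}_{L^\infty(\Omega)}\le\tfrac12E_p(W).$$
On $\partial\Omega$ we have $|v-u_2|\le|g_1-g_2|+\frac12E_p(W)$. Applying \eqref{est:star} to $v$ and $u_2$ gives \eqref{est:main}.

Next let $1\le p<2$, and put $T=(d^{n-1}L^{p-1}W^p)^{1/(n+p-1)}$ and $r=T/L$. Modify $\pi_0$ by replacing each pair $(x,y)$ with $|x-y|>r$ by $(x,x)$, and let $\tilde\sigma$ be the new second marginal. Then
\begin{align*}
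d^{n-1}L\,W_2(\mu_1,\tilde\sigma)^2&\le d^{n-1}Lr^{2-p}W^p=T^{n+1},\\
d^{n-1}\norm{\tilde\sigma-\sigma}_*&\le d^{n-1}r^{1-p}W^p=T^n.
\end{align*}
The case $p=2$, applied with $\tilde\sigma$, now gives \eqref{est:main}.

Finally, let $p=\infty$ and $n\ge3$. Since $\mu_1(\Omega)\le(2L)^n$, we have $W_q(\mu_1,\sigma)^q\le(2L)^nW^q$ for $2\le q<\infty$, and hence
$$E_q\big(W_q(\mu_1,\sigma)\big)\le C_nq\,LW\,(d/W)^{\frac{n-1}{n+q-1}}.$$
As $W\le d$, we may take $q=2+\log(d/W)$. The last factor is then at most $e^{n-1}$.
\end{proof}

The theorem gives an error bound which does not involve the unknown solution.

\begin{cor}\label{cor:error}
Let $u\in C(\bar\Omega)$ be convex, with $Mu=\mu$ finite and $u=g$ on $\partial\Omega$. Let $v$ be convex and $L$-Lipschitz, and let $\{K_j\}$ be a finite Borel partition of $\Omega$ into sets of diameter at most $h\le d$. Then
$$\norm{u-v}_{L^\infty(\Omega)}\le\sup_{\partial\Omega}|g-v|+E_\infty(h)+36\sqrt n\,d\,\Big(\sum_j|\mu(K_j)-Mv(K_j)|\Big)^{\frac1n}.$$
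\end{cor}

\begin{proof}
On $K_j$ let $\sigma$ be the multiple of $\mu$ with mass $Mv(K_j)$, or let $\sigma=Mv$ if $\mu(K_j)=0$. Then $W_\infty(Mv,\sigma)\le h$ and $|\sigma-\mu|(\Omega)=\sum_j|\mu(K_j)-Mv(K_j)|$. Since $E_\infty$ is increasing on $[0,d]$, the claim follows from Theorem \ref{thm:main} with $u_1=v$ and $u_2=u$.
\end{proof}

For an input convex network, $L$ is bounded in terms of the weights in \cite[Lemma 6.3]{NV}. Compared with \cite[Lemma 6.2]{NV}, the discretization term $h^{1/n}$ has become $h$ for $n=2$ and $h\log(1/h)$ for $n\ge3$. Neither higher derivative bounds for the network nor regularity of the right-hand side are needed. In exchange, the residual enters through its integrals over the sets $K_j$ rather than through point values.

\section{Examples}\label{sec:ex}

In each example the domain is fixed, $u_1=u_2$ on $\partial\Omega$, and the two measures have the same mass. We denote by $B'$ the unit ball of $\R^{n-1}$.

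\subsection{A vertex near a ridge. Optimality of the exponents}
Let $\Omega=\{|x_1|+|x'|<1\}$, let $\varepsilon>0$ be small, and put $\kappa=2\varepsilon/(1-\varepsilon)$. Consider
$$u_1(x)=\max\{-x_1,\ (1+\kappa)x_1+\kappa|x'|-\kappa\},\qquad u_2(x)=u_1(-x_1,x').$$
Both functions are $2$-Lipschitz and equal $|x_1|$ on $\partial\Omega$. Their graphs are cones with vertices over $\pm\varepsilon e_1$, so
$$Mu_1=m\delta_{\varepsilon e_1},\qquad Mu_2=m\delta_{-\varepsilon e_1},\qquad m=\tfrac1n(2+\kappa)\kappa^{n-1}|B'|.$$
Thus $W_p^p\le C_n(2\varepsilon)^{n+p-1}$ and $W_\infty=2\varepsilon$, while $(u_2-u_1)(\varepsilon e_1)=2\varepsilon$. The first two lines of \eqref{def:E} are therefore optimal.

\subsection{An oscillating ridge. Necessity of the logarithm}
Let $n\ge3$, $\Omega=(-1,1)\times B'$ and $r=|x'|$. We consider functions
$$u(x)=S(r)+|\kappa x_1+T(r)|,$$
where $S\pm T$ are convex and nondecreasing and $|T|<\kappa$. Such a function is convex. Its Monge-Amp\`ere measure is invariant under rotations in $x'$ and is concentrated on the ridge $x_1=-T(r)/\kappa$. For $|s|<1$, the slice $\xi_1=\kappa s$ of $\partial u(\{r\le\rho\})$ is a ball of radius $(S'+sT')(\rho+)$. Hence
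\begin{align}\label{ridge}
Mu(\{r\le\rho\})=\kappa|B'|\,G\big(S'(\rho+),T'(\rho+)\big),\qquad G(a,b):=\int_{-1}^1(a+sb)^{n-1}\d s.
\end{align}
The function $G$ is even in $b$ and homogeneous of degree $n-1$. Since $n\ge3$, we have $0<\partial_bG<\partial_aG$ at $(3,1)$. So there are $\tau_0\in(0,1)$ and a function $\lambda$ such that
$$G(3+\lambda(\tau),1-\tau)=G(3,1),\qquad c_n\tau\le\lambda(\tau)\le\tau\qquad\text{for }0\le\tau\le\tau_0.$$

Let $N$ be large, $\varepsilon=4^{-N}$ and $\alpha_j=2^j\varepsilon/\tau_0$. We define $S,T,\tilde S,\tilde T$ to vanish at $r=1$ and to have, on $(\frac{j-1}N,\frac jN)$ for $1\le j\le N$, the slopes
$$S'=3\alpha_j,\quad T'=(-1)^j\alpha_j,\quad\tilde S'=\big(3+\lambda(\varepsilon/\alpha_j)\big)\alpha_j,\quad\tilde T'=(-1)^j(\alpha_j-\varepsilon).$$
The slopes of $S\pm T$ and $\tilde S\pm\tilde T$ lie in $[2\alpha_j,4\alpha_j]$ on the $j$th interval, so these functions are convex and increasing. All four functions and their slopes are $O(2^{-N})$, and $G(\tilde S',\tilde T')=G(S',T')$. The changes in $S'$ have one sign, while those in $T'$ alternate. Therefore
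$$-\varepsilon\le\tilde S-S\le0,\qquad(\tilde S-S)(0)\le-c_n\varepsilon,\qquad|\tilde T-T|\le\varepsilon/N.$$
With $\kappa=1+\varepsilon$ and $\gamma=\kappa^{-1/(n-1)}$ we put
$$u_1=S+|x_1+T|,\qquad\bar u=\gamma\tilde S+|\kappa x_1+\gamma\tilde T|.$$
The function $u_1$ is $2$-Lipschitz. By \eqref{ridge}, $Mu_1$ and $M\bar u$ have the same marginal in $x'$. Moving the mass parallel to $e_1$ from one ridge to the other, we get
$$W_\infty(Mu_1,M\bar u)\le\max|T-\gamma\tilde T/\kappa|\le C_n\varepsilon/N.$$
Furthermore,
$$\bar u-u_1=\tilde S-S+\varepsilon|x_1|+O(\varepsilon/N),$$
which is at least $-C_n\varepsilon/N$ on $\partial\Omega$. Let $u_2$ solve $Mu_2=M\bar u$ with $u_2=u_1$ on $\partial\Omega$. The comparison principle gives $u_2\le\bar u+C_n\varepsilon/N$, so $(u_1-u_2)(0)\ge c_n\varepsilon$ for large $N$. Since $h:=W_\infty(Mu_1,Mu_2)\le C_n4^{-N}/N$, we conclude that $h\to0$ as $N\to\infty$ and
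$$\norm{u_1-u_2}_{L^\infty(\Omega)}\ge c_nh\big(1+\log(d/h)\big)>0.$$
The last line of \eqref{def:E} is thus optimal.

\subsection{A point mass near the boundary. The role of the Lipschitz bound}
Let $\Omega=(0,1)\times(-1,1)^{n-1}$. The solution with zero boundary values and right-hand side $\delta_{he_1}$ is a cone of depth $(2^{1-n}n!\,h(1-h))^{1/n}$. For small $h$, the solutions for $\delta_{he_1}$ and $\delta_{2he_1}$ therefore differ by at least $c_nh^{1/n}$, although $W_p=h$ for every $p$. Without dependence on $L$, no exponent above the $1/n$ of \eqref{est:star} is possible.

\section{Summary and conclusions}

For Lipschitz solutions of the Dirichlet problem we have found the optimal modulus of continuity, in the maximum norm, with respect to each Wasserstein distance between right-hand sides. The exponent $p/(n+p-1)$ increases from $1/n$ to $1$ with $p$. At $p=\infty$ the dependence is Lipschitz in the plane, and exactly one logarithm is lost in higher dimensions. Without a Lipschitz bound the optimal exponent is $1/n$, and the $L^\infty$ norm in \eqref{est:NV} can still be replaced by the much weaker norm $\norm{\cdot}_*$.

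We have not optimized the constants, and we have not tested Corollary \ref{cor:error} numerically. It would be natural to examine whether the sum of integrated residuals in that corollary is also a useful loss function for input convex networks.

\end{document}
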